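\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\msv}{\mathsf{MSV}}
\newcommand{\vpL}{\varphi_\Lambda}
\newcommand{\bone}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Waiting times in max-stable velocity processes via swept kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The max-stable velocity process of Johndrow and Wolpert describes storms
that are born at random, travel in straight lines, and die. Their main
theorem gives in closed form the distribution of the waiting time until the
process exceeds a threshold at a fixed location. Its proof sorts the storms
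into five classes according to when they are strongest at that location, and
finds the measure of each class.

We give a short proof in which the storms are not classified. The maximum of
a moving kernel over a time interval is the same kernel, cut in half, with a
slab inserted between the halves. Its integral is therefore an affine
function of the length of the interval, and the theorem follows by
integrating that length over birth times.

The argument covers every dimension, kernel and attribute distribution
allowed in the original theorem. The Gaussian case needs no separate
calculation, and the same formulas give max-stability and a bound on waiting
times at two locations.
\end{abstract}

\section{Introduction}

When a process $Y(x,t)$ such as rainfall or wind speed is monitored at a site
$x$, one of the simplest summaries of its extremes is the time $V(x)$ that
passes before a high threshold is exceeded. The event $[V(x)>t]$ involves a
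continuum of times, so its probability is rarely explicit, even in models
with tractable bivariate distributions.

\citet{johndrow} construct a model in which it is explicit. They show
\citep[Theorem 3.4]{johndrow} that $V(x)$ has an atom at zero and is otherwise
exponential, with a rate that increases with the speed of the storms. Their
proof follows each storm to its closest point of approach to $x$ and asks
whether its effect during $[0,t]$ peaks there, at its birth, at its death, at
time $0$, or at time $t$. Three of the resulting five sets are measured by
separate multiple integrals, and the other two by time reversal. Further
integrals give the Gaussian case. We know of no other proof of the theorem.

Here we integrate over the birthplace of a storm first, holding its birth
time and lifetime fixed. The time of the peak then plays no role. All that
matters is whether the storm is alive during $[0,t]$, and for how long. The
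calculation uses the Poisson void probability, one linear change of
variables, and Tonelli's theorem.

The model belongs to a family descending from the spectral representation of
\citet{dehaan} and the storm model of \citet{smith}; other space-time members
are studied in \citep{davis,huser,embrechts}. In this family it is standard to
express the law of a maximum through the integral of a maximized kernel, as
we do in \eqref{eq:void}. See \citet{lantuejoul} for maxima of storm processes
over sets and their connection with stochastic geometry.

The geometric idea is also classical: a convex body moved along a segment
sweeps out its own volume plus that of a cylinder. \citet[Theorems 1 and
3]{liu} and \citet[\S5]{konstantopoulos} use this to obtain exponential
detection times for Poisson systems of moving discs and balls that are never
born and never die. These are the arguments closest to ours. For functions in
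place of bodies, our identity \eqref{eq:space} is, on each line parallel to the
velocity, the one-dimensional case of the Steiner formula of
\citet[Theorem 3.4]{bobkov} and \citet{milman}. Moving discs with finite
lifetimes appear in the rainfall model of \citet{cox}, and
\citet[Appendix B]{huser} study overlaps of the cylinders that such discs
trace in space-time. Our contribution is the observation that sweeping removes
the case analysis from the theorem of Johndrow and Wolpert, including the
cases caused by births and deaths. None of the results just cited is assumed
in the proofs.

\section{Waiting time distributions in the max-stable velocity model}

This section recalls the model of \citep{johndrow} and states the results.
The Appendix contains the proofs.

\subsection{Max-stable velocity processes}

Let $\beta,\delta>0$, and let $\pi$ be a probability distribution for a
velocity $v\in\bbR^d$ and a positive-definite $d\times d$ shape matrix
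$\Lambda$. A storm has a magnitude $u>0$ and a description
$\theta=(\xi,\sigma,\tau,v,\Lambda)$, in which $\xi\in\bbR^d$ is its
birthplace, $\sigma\in\bbR$ its birth time, and $\tau>0$ its lifetime. The
storms $\{(u_j,\theta_j)\}$ form a Poisson process with intensity
$u^{-2}du\,\mu(d\theta)$, where
\[
 \mu(d\theta):=\beta\,d\xi\,d\sigma\,\delta e^{-\delta\tau}d\tau\,
 \pi(dv\,d\Lambda).
\]
Let $\varphi$ be a continuous probability density on $\bbR^d$ that is a
non-increasing function of $z'z$, and put
$\vpL(z):=|\Lambda|^{1/2}\varphi(\Lambda^{1/2}z)$, with $|\Lambda|$ the
determinant. A storm of unit magnitude has the effect
\[
 k(x,t;\theta):=\vpL\big(x-\xi-v(t-\sigma)\big)\bone{\sigma\le t<\sigma+\tau},
\]
which is right-continuous in $t$. The \emph{max-stable velocity process}
$Y\sim\msv(\beta,\delta,\pi,\varphi)$, its running maximum, and the waiting
time for a threshold $y>0$ are
\begin{gather*}
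 Y(x,t):=\sup_j u_j\,k(x,t;\theta_j),\qquad
 Y^*(x,t):=\sup_{0\le s\le t}Y(x,s),\\
 V(x):=\inf\{t>0: Y(x,t)>y\}.
\end{gather*}

Write points of $\bbR^d$ as $(r,w)\in\bbR\times\bbR^{d-1}$, and set
\[
 \rho:=\sqrt{v'\Lambda v},\qquad
 c_\varphi:=\int_{\bbR^{d-1}}\varphi(0,w)\,dw,
\]
with $c_\varphi=\varphi(0)$ if $d=1$. Thus $\rho$ is the speed of a storm in
the metric of its own shape. The constant $c_\varphi$ is positive, and polar
coordinates show that it is finite, since $\varphi$ is bounded and integrable.

The formula in \citep{johndrow} involves an integral over the hyperplane
$v^\perp:=\{\zeta:v'\Lambda\zeta=0\}$. As in the proof given there, Lebesgue
measure $d\zeta$ on $v^\perp$ is normalized so that $z=\zeta+sv$ has
$dz=|v|\,d\zeta\,ds$, where $|v|=\sqrt{v'v}$. Storms with $v=0$ contribute zero
to that integral.

\subsection{Main results}

The first result is Theorem 3.4 of \citep{johndrow}, together with the
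distribution of $Y^*$.

\begin{theorem}[Marginals and waiting times, after Johndrow and Wolpert]
\label{thm:main}
Let $Y\sim\msv(\beta,\delta,\pi,\varphi)$, $x\in\bbR^d$ and $y>0$. Then
$\P[Y(x,t)\le y]=e^{-\beta/\delta y}$ for every $t\in\bbR$, and for $t>0$
\begin{equation}\label{eq:main}
 \P[V(x)>t]=\P[Y^*(x,t)\le y]
 =\exp\left(-\frac{\beta}{\delta y}
   -t\,\frac{\beta}{\delta y}\big\{\delta+c_\varphi\E_\pi[\rho]\big\}\right),
\end{equation}
where
\begin{equation}\label{eq:const}
 c_\varphi\E_\pi[\rho]
 =\int\!\!\int_{v^\perp}\vpL(\zeta)\,d\zeta\,|v|\,\pi(dv\,d\Lambda).
\end{equation}
If $\E_\pi[\rho]<\infty$, then \eqref{eq:main} holds at $t=0$ as well, so
$V(x)$ is zero with probability $1-e^{-\beta/\delta y}$ and is otherwise
exponential with rate $(\beta/\delta y)\{\delta+c_\varphi\E_\pi[\rho]\}$.
If $\E_\pi[\rho]=\infty$, then $V(x)=0$ almost surely.
\end{theorem}

The rate is strictly increasing in the mean speed $\E_\pi[\rho]$. If $|v|$ is
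independent of the direction and shape, whose joint law is held fixed, then
$\E_\pi[\rho]$ is proportional to the Euclidean mean speed $\E_\pi|v|$. The
minus sign in the exponent of the weight at zero is missing in
\citep{johndrow}.

For the Gaussian kernel $c_\varphi=(2\pi)^{-1/2}$, which gives Corollary 3.7
of \citep{johndrow} by substitution.

\begin{corollary}[Gaussian kernels]
If $\varphi(z)=(2\pi)^{-d/2}e^{-z'z/2}$, the expression in braces in
\eqref{eq:main} is $\delta+\E_\pi\big[(v'\Lambda v/2\pi)^{1/2}\big]$.
\end{corollary}

A process is \emph{max-stable} if, for each $n$, the pointwise maximum of $n$
independent copies, divided by $n$, has the same finite-dimensional
distributions as the process itself. The first formula in the proof of
Theorem~\ref{thm:main} also yields Theorems 3.2 and 3.3 of \citep{johndrow}, by
the usual homogeneity argument \citep{dehaan}.

\begin{theorem}[Max-stability]\label{thm:stable}
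If $Y\sim\msv(\beta,\delta,\pi,\varphi)$, then both $Y$ and $Y^*$ are
max-stable on $\bbR^d\times\bbR_+$.
\end{theorem}

\subsection{Results on waiting times at two locations}

Now let $V(x_1)$ and $V(x_2)$ be the waiting times for thresholds
$y_1,y_2>0$. For $v\ne0$ put
\[
 \Delta:=\frac{v'\Lambda(x_2-x_1)}{v'\Lambda v},\qquad
 S:=\big|\Lambda^{1/2}(x_2-x_1-\Delta v)\big|.
\]
With $\Phi$ the standard normal distribution function, define
\[
 G(S):=\frac1{y_1}\Phi\Big(-\frac S2+\frac{\log(y_1/y_2)}{S}\Big)
      +\frac1{y_2}\Phi\Big(-\frac S2-\frac{\log(y_1/y_2)}{S}\Big),
 \qquad G(0):=\frac1{y_1\vee y_2}.
\]

\begin{theorem}[Stochastic bound at two locations]\label{thm:two}
For the Gaussian kernel and $t\ge0$,
\[
 \P\big[|V(x_2)-V(x_1)|>t\big]\le
 \exp\left(-\frac{\beta}{\delta\sqrt{2\pi}}\,
 \E_\pi\Big[(t-|\Delta|)_+\,e^{-\delta|\Delta|}\,\rho\,G(S)\Big]\right),
\]
where $a_+:=a\vee0$ and the integrand is zero when $v=0$.
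\end{theorem}

This is a corrected form of Theorem 3.10 of \citep{johndrow}, which is printed
with $\beta$ in place of $\beta/\delta$ and $\Delta$ in place of $|\Delta|$.
Without the factor $1/\delta$ the exponent would depend on the unit of time.
The version above agrees with the sum of the four general-kernel expressions
in the appendix of that paper.

\section{Discussion}

The proof shows that storms of lifetime $\tau$ and speed $\rho$ contribute to
the exponent in \eqref{eq:main} in proportion to
\[
 \tau+t+c_\varphi\rho\,t\tau .
\]
After averaging, the first term equals the combined measure of the two
classes in \citep{johndrow} that peak at an end of $[0,t]$. The second equals
that of the two classes that peak at birth or death, and the third that of
the remaining class. Here all three terms come from a single integral.

The lifetime distribution is used only in the final averaging. For an
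arbitrary joint law of $(\tau,v,\Lambda)$ with $0<\tau<\infty$, the same proof
therefore gives
\[
 \P[Y^*(x,t)\le y]=\exp\Big(-\frac\beta y\,
 \E\big[\tau+t+c_\varphi\rho\,t\tau\big]\Big).
\]
When $\E[\tau]$ and $\E[\rho\tau]$ are finite, the waiting time is thus still
exponential apart from its atom, even if lifetimes are not exponential and
depend on speed and shape.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}

All integrands below are nonnegative, so the order of integration is
immaterial.

\subsection{Marginal distributions of $Y^*(x,t)$ and $Y(x,t)$}

For measurable $h\ge0$, the set $\{(u,\theta):u\,h(\theta)>y\}$ has intensity
$y^{-1}\int h\,d\mu$, because $\int_{y/h}^\infty u^{-2}du=h/y$. The probability
that it contains no storm is therefore
\begin{equation}\label{eq:void}
 \P\Big[\sup_j u_j\,h(\theta_j)\le y\Big]
 =\exp\Big(-\frac1y\int h\,d\mu\Big).
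\end{equation}
Fix $t\ge0$. Exchanging suprema gives $Y^*(x,t)=\sup_j u_jM(\theta_j)$ with
$M(\theta):=\sup_{0\le s\le t}k(x,s;\theta)$, which is measurable by
right-continuity. It remains to find $\int M\,d\mu$. Let $\ell$ be the length
of the interval
\[
 I:=[0,t]\cap[\sigma,\sigma+\tau).
\]

\paragraph{Integrating over the birthplace.}
If $I$ is empty then $M=0$. Otherwise let $m$ be its midpoint, choose an
orthogonal matrix $Q$ such that $T:=Q\Lambda^{1/2}$ sends $v$ to $(\rho,0)$, and
change variables from $\xi$ to
\[
 (r,w):=T\big(x-\xi-v(m-\sigma)\big),\qquad dr\,dw=|\Lambda|^{1/2}d\xi.
\]
Since $\varphi$ is radial, continuous and non-increasing in the radius,
\begin{equation}\label{eq:swept}
 |\Lambda|^{-1/2}M=\sup_{s\in I}\varphi\big(r-\rho(s-m),\,w\big)
 =\varphi\big((|r|-\rho\ell/2)_+,\,w\big).
\end{equation}
On the slab $|r|\le\rho\ell/2$ the right side is $\varphi(0,w)$. Off the slab
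it consists of translates of the two halves of $\varphi$, whose total integral
is one. Hence
\begin{equation}\label{eq:space}
 \int_{\bbR^d}M\,d\xi=\bone{I\ne\emptyset}+c_\varphi\rho\,\ell .
\end{equation}

\paragraph{Integrating over the birth time.}
The interval $I$ is nonempty exactly when $-\tau<\sigma\le t$, and a given
$s\in[0,t]$ lies in $I$ exactly when $s-\tau<\sigma\le s$. So
\[
 \int_\bbR\bone{I\ne\emptyset}\,d\sigma=\tau+t,\qquad
 \int_\bbR\ell\,d\sigma=t\tau .
\]
The lifetime has mean $1/\delta$ and is independent of $\rho$, which leaves
\[
 \int M\,d\mu=\beta\,\E\big[\tau+t+c_\varphi\rho\,t\tau\big]
 =\frac\beta\delta\Big(1+t\big\{\delta+c_\varphi\E_\pi[\rho]\big\}\Big),
\]
with $0\cdot\infty=0$. By \eqref{eq:void} this is the asserted distribution of
$Y^*(x,t)$. The case $t=0$ gives $\P[Y(x,0)\le y]=e^{-\beta/\delta y}$, and the
same holds at every time because $\mu$ is invariant under shifts of $\sigma$.

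\subsection{Marginal distribution of $V(x)$}

Each storm's effect is right-continuous, so an exceedance at time $0$ forces
$V(x)=0$. It follows that for $t\ge0$
\begin{equation}\label{eq:union}
 [V(x)>t]=\bigcup_{n\ge1}\big[Y^*(x,t+1/n)\le y\big].
\end{equation}
The union is increasing, and taking the limit of the probabilities proves the
claims about $V(x)$, whether $\E_\pi[\rho]$ is finite or infinite.

Finally we check \eqref{eq:const}. For $v\ne0$ the map $T$ sends $v^\perp$ onto
$\{0\}\times\bbR^{d-1}$. Writing $T\zeta=(0,w)$, we have
$T(\zeta+sv)=(\rho s,w)$, and comparing volume elements gives
$|\Lambda|^{1/2}|v|\,d\zeta=\rho\,dw$. Thus
$\int_{v^\perp}\vpL(\zeta)\,d\zeta\,|v|=c_\varphi\rho$, and \eqref{eq:const}
follows on integrating against $\pi$.\qed

\section{Proof of Theorem \ref{thm:stable}}

Any finitely many values of $Y$ or $Y^*$ have the form
$\sup_j u_jh_i(\theta_j)$, $1\le i\le p$. By \eqref{eq:void} with
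$h=\max_i h_i/y_i$ and $y=1$, their joint distribution function is
\[
 F(y_1,\dots,y_p)=\exp\Big(-\int\max_i\frac{h_i}{y_i}\,d\mu\Big),
 \qquad y_1,\dots,y_p>0.
\]
Hence $F(ny_1,\dots,ny_p)^n=F(y_1,\dots,y_p)$, which is max-stability.\qed

\section{Proof of Theorem \ref{thm:two}}

Let $M_i$ be the function $M$ for the site $x_i$, and put
$h:=(M_1/y_1)\wedge(M_2/y_2)$. If some storm has $u_jh(\theta_j)>1$, then both
waiting times lie in $[0,t]$ by \eqref{eq:union}. So by \eqref{eq:void}
\[
 \P\big[|V(x_2)-V(x_1)|>t\big]\le\exp\Big(-\int h\,d\mu\Big).
\]

For $v\ne0$ we have $T(x_2-x_1)=(\rho\Delta,b)$ with $|b|=S$. If $(r,w)$ are
the coordinates in \eqref{eq:swept} for $x_1$, then those for $x_2$ are
$(r+\rho\Delta,w+b)$. The two slabs thus overlap in a slab of width
$\rho(\ell-|\Delta|)_+$. Keeping only this overlap,
\begin{equation}\label{eq:overlap}
 \int_{\bbR^d}h\,d\xi\ge\rho\,(\ell-|\Delta|)_+
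 \int_{\bbR^{d-1}}\frac{\varphi(0,w)}{y_1}\wedge\frac{\varphi(0,w+b)}{y_2}\,dw .
\end{equation}

For the Gaussian kernel the last integral is $G(S)/\sqrt{2\pi}$. This is
immediate if $S=0$. If $S>0$, the first term is the smaller one on the
half-space $b'w/S\le a:=-S/2+\log(y_1/y_2)/S$. That half-space contributes
$\Phi(a)/(y_1\sqrt{2\pi})$, and its complement contributes
$\Phi(-a-S)/(y_2\sqrt{2\pi})$.

The factor $(\ell-|\Delta|)_+$ is the measure of the set of $s$ for which both
$s$ and $s+|\Delta|$ lie in $I$. Integrating first over $\sigma$ and then over
$s$ gives
\[
 \int_\bbR(\ell-|\Delta|)_+\,d\sigma=(t-|\Delta|)_+\,(\tau-|\Delta|)_+ .
\]
Since $\int_0^\infty(\tau-|\Delta|)_+\,\delta e^{-\delta\tau}d\tau
=e^{-\delta|\Delta|}/\delta$, integrating \eqref{eq:overlap} over the remaining
variables completes the proof.\qed

\end{document}
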